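# ISOTONIC ESTIMATION IN EMISSION TOMOGRAPHY

Claude

*Autonomous unpublished manuscript*

*Abstract.* We observe $n$ uniformly oriented lines through points drawn from an unknown probability measure on the unit ball of $\mathbb R^d$, $d\ge2$. We construct a multivariate version of the isotonic estimator from Wicksell's problem, which uses only nonnegativity and has no tuning parameter. In the plane it is asymptotically minimax for squared energy distance over all probability measures on the disc, with maximal risk $(1+o(1))\log n/(3n)$. In every dimension, if the measure dominates a multiple of Lebesgue measure near almost every point of its support, we find the exact asymptotic risk. We also show that the estimated mass of a ball is then asymptotically normal, in measure with respect to the center of the ball. For balls whose boundary lies in the support, the limiting variance is exactly $1/(d+1)$ times that of the naive estimator.

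**1. Introduction.** In the usual idealization of emission tomography [Vardi, Shepp and Kaufman (1985), Johnstone and Silverman (1990)], a point $X$ is drawn from an unknown distribution $\mu$. Only the line $L=X+\mathbb R\Theta$ is recorded, where $\Theta$ is uniform on the unit sphere and independent of $X$. We observe independent copies $L_1,\dots,L_n$. The measure $\mu$ belongs to the class $\mathscr P$ of all probability measures on the closed unit ball $K$ of $\mathbb R^d$, $d\ge2$.

The distance $\rho(x,L)$ from a point $x$ to $L$ is distributed as $|x-X|\Sigma$, where $\Sigma$ is independent of $X$ and has density

$$\frac{u^{d-2}}{\pi c_d\sqrt{1-u^2}},\quad 0<u<1,\qquad c_d=\frac{\Gamma(\frac{d-1}2)}{2\sqrt\pi\,\Gamma(\frac d2)}.\tag{1}$$

Seen from one fixed point, the data therefore lead to an Abel equation, as in the corpuscle problem of Wicksell (1925).

For that problem Groeneboom and Jongbloed (1995) found that projecting the naive estimator onto the monotone functions removes its singularities and halves its asymptotic variance. Golubev and Levit (1998) obtained efficient kernel estimators, and Gili, Jongbloed and van der Vaart (2023) proved that the isotonic estimator is itself adaptive and efficient. In Wicksell's problem, then, the nonnegativity of the unknown measure does the work of an optimally chosen bandwidth.

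Groeneboom and Jongbloed offered their problem as a prototype for inverse problems. Their estimator and its analysis, however, rest on concave majorants and hence on the ordering of the real line. We show that the phenomenon does not need an ordering.

For a compactly supported signed measure $\nu$ of total mass zero, put

$$\|\nu\|^2=-\iint|x-y|\,d\nu(x)\,d\nu(y).$$

For probability measures, $\|\nu-\mu\|$ is the energy distance [Székely and Rizzo (2013)]. On the line it is $\sqrt2$ times the $L_2$-distance between the distribution functions, which is the distance in which the isotonic estimator is a projection. Write $U^\nu(x)=\int|x-y|\,d\nu(y)$. By (1), an unbiased estimator of $U^\mu$ is

$$U_n(x)=\frac{a_d}n\sum_{i=1}^n\rho(x,L_i),\qquad a_d=\frac1{E\Sigma}=\frac{\Gamma(\frac{d-1}2)\Gamma(\frac{d+1}2)}{\Gamma(\frac d2)^2}.$$

We define the *isotonic estimator* by

$$\hat\mu_n=\operatorname*{arg\,min}_{\nu\in\mathscr P}\Big\{2\int U_n\,d\nu-\iint|x-y|\,d\nu(x)\,d\nu(y)\Big\}.\tag{2}$$

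Up to an additive constant, the criterion is an unbiased estimator of $\|\nu-\mu\|^2$. It is a convex quadratic program with no bandwidth, penalty or sieve.

Let $\ell_\mu(A)$ be the expected length of $L\cap A$, and let $S$ be the support of $\mu$. Let $O$ be the open set of points having a neighborhood on which $\mu$ dominates a positive multiple of Lebesgue measure. We call $\mu$ *regular* if $S\setminus O$ has Lebesgue measure zero. This condition allows discontinuous or unbounded densities, empty regions and singular components.

Our first result is that, for regular $\mu$,

$$\frac n{\log n}E\|\hat\mu_n-\mu\|^2\to\frac{a_d}{\pi(d+1)}\,\ell_\mu(S).\tag{3}$$

The right-hand side is an asymptotic upper bound for every $\mu\in\mathscr P$. To first order, the estimator pays only for noise inside the support, although the support is unknown.

Second, for regular $\mu$, the mass that $\hat\mu_n$ gives to a ball of fixed radius is asymptotically normal, in measure with respect to its center. If the boundary of the ball lies in $S$, the limiting variance is $1/(d+1)$ times that of the naive unbiased estimator. Parts of the boundary outside $S$ contribute nothing. The factor $1/2$ in Wicksell's problem is the value of $1/(d+1)$ at $d=1$.

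Third, for $d=2$ the estimator is asymptotically minimax over all of $\mathscr P$, and the minimax risk is $(1+o(1))\log n/(3n)$. It is also locally asymptotically minimax at every regular $\mu$ with a density, both for the energy distance and for the integrated squared error of the masses of discs. Section 2 contains the lower bound, Section 3 treats the naive estimator, and Section 4 treats $\hat\mu_n$.

Earlier optimality results in tomography use explicit smoothing. Johnstone and Silverman (1990) found minimax rates over smoothness classes, and Cavalier (2000) found sharp pointwise constants for very smooth densities. Silverman, Jones, Wilson and Nychka (1990) treated stereology and tomography together by smoothing the EM algorithm. Bickel and Ritov (1995) and Kuruc (1995) studied linear functionals. The closest work is Ritov (1998), who established the rate $\sqrt{\log n/n}$ for the mass of a given region and studied the limit law and efficiency of kernel estimators of it. We claim no novelty for that rate.

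Minimum distance estimation from projections appears in Beran and Millar (1994), and minimum energy distance estimation from direct observations in Gerber, Jiang, Polyanskiy and Sun (2023). Donoho, Johnstone, Hoch and Stern (1992) showed how positivity helps when the object is nearly black. The preprint arXiv:2612.42344 uses a Riesz energy to study nonnegative least squares for deterministic square-integrable X-ray data.

Two questions are left open. We do not prove a limit law at an individual prescribed center, so our results do not conflict with lower bounds for one fixed region. For $d\ge3$ we do not claim that the constant in (3) is the best possible.

**2. Minimax lower bound.** Throughout,

$$h=n^{-1/(d+1)}.$$

We write $|A|$ for the Lebesgue measure of $A$ and $A_\varepsilon$ for its closed $\varepsilon$-neighborhood. The centered average of a function of $L$ over the sample is denoted by $\mathbb P_n-P$. Constants $C$ do not depend on $n$, $x$ or $t$. Radial functions are often written as functions of the radius.

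For a radial function $u$ on $\mathbb R^d$, let $u^\sharp$ be the radial function on $\mathbb R^{d-1}$ with Fourier transform $c_d|k'|\hat u(|k'|)$. If $\hat u$ is bounded and rapidly decreasing, and $u_1$ is radial and integrable, then

$$E\{u^\sharp(\rho(x,L))\mid X\}=u(x-X),\qquad u_1*u^\sharp(\rho(\cdot,L))=(u_1*u)^\sharp(\rho(\cdot,L)).\tag{4}$$

These are the filtered backprojection formulas [see Natterer (1986)]. They follow from Fourier inversion, since the areas of the unit spheres of $\mathbb R^d$ and $\mathbb R^{d-1}$ have ratio $2\pi c_d$.

Fix a smooth radial probability density $\phi$ supported in $K$; it is used only in the proofs. Put

$$\phi_t=t^{-d}\phi(\cdot/t),\qquad\tau=\phi^\sharp,\qquad\tau_t=(\phi_t)^\sharp=t^{-d}\tau(\cdot/t).$$

As $\tau$ is the half Laplacian of a test function on $\mathbb R^{d-1}$, we have $|\tau(y)|\le C(1+|y|)^{-d}$. All lemmas are proved in the Appendix.

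LEMMA 1. *Define $b$ by $b\int_{\mathbb R^{d-1}}\tau^2=a_d/\pi$.*

(i) *For compactly supported $\nu$ of mass zero and $u\in C_c^\infty(\mathbb R^d)$,*

$$\|\nu\|^2=b\int_0^\infty\!\!\int(\phi_t*\nu)^2\,t^d\,dx\,dt,\qquad\Big|\int u\,d\nu\Big|\le C\|u\|_{H^d}\|\nu\|,$$

*where $H^d$ is the $L_2$ Sobolev space of order $d$.*

(ii) *There is a smooth radial function $\gamma$ on $\mathbb R^{d-1}$ such that*

$$a_d\,\rho(\cdot,L)=\gamma(\rho(\cdot,L))-b\int_0^1\phi_t*\tau_t(\rho(\cdot,L))\,t^d\,dt.$$

(iii) *There is a function $\psi$ with $\int\psi=0$ and $|\psi(x)|\le C(1+|x|)^{-2d-1}$ such that $\psi_t=t^{-d}\psi(\cdot/t)$ satisfies*

$$\psi_t*|\cdot|=t^{d+1}\phi_t,\qquad\psi_t*a_d\rho(\cdot,L)=t^{d+1}\tau_t(\rho(\cdot,L)).$$

For $0<\eta\le\frac12$ let

$$\mathscr P_\eta(\mu)=\{\nu\in\mathscr P:(1-\eta)\mu\le\nu\le(1+\eta)\mu\}.$$

THEOREM 1. *Let $\mu$ be regular and have a density. There is a constant $I(\mu)>0$, equal to $\ell_\mu(S)/2$ if $d=2$, with the following property. For each $\eta$ there are priors $\Pi_n$ on $\mathscr P_\eta(\mu)$ such that*

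$$\liminf_{n\to\infty}\frac n{\log n}\inf_{T_n}\int E_\nu\|T_n-\nu\|^2\,d\Pi_n(\nu)\ge(1-\eta)^2\frac{I(\mu)}{d+1},$$

*where $T_n$ ranges over all estimators with values in $\mathscr P$.*

PROOF. Let $f$ be the density of $\mu$. Put $\mathscr Ru(x,\theta)=\int u(x+s\theta)\,ds$ and $g=\mathscr Rf$. The line $y+\mathbb R\theta$, $y\in\theta^\perp$, has density $g(y,\theta)$ with respect to $dy\,d\theta$, where $d\theta$ is the uniform probability measure.

Let $\mathscr E$ be a countable set of nonzero functions in $C_c^\infty$ with integral zero, dense in $L_1\cap L_2$ among the functions with integral zero. Define

$$J_t(x,e)=\iint\frac{\mathscr Re(y,\theta)^2}{g(x+ty,\theta)}\,dy\,d\theta,\qquad i(x)=\sup_{e\in\mathscr E}\frac{(\int\phi e)^2}{J_0(x,e)},\qquad I(\mu)=b\int_Oi(x)\,dx.$$

On $O$ the function $g$ is locally bounded below, uniformly in $\theta$, so $I(\mu)>0$. By (4), $\int\phi e=\iint\tau\,\mathscr Re\,dy\,d\theta$. Hence the Cauchy–Schwarz inequality gives

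$$i(x)\le\int\tau^2\cdot\int g(x,\theta)\,d\theta.\tag{5}$$

For $d=2$ equality holds in (5). To see this, let $u(y,\theta)=(g(x,\theta)\wedge M)\tau(y)$. By the projection-slice theorem, $\iint(\mathscr Re-u)^2$ is a constant multiple of $\int|\hat e-H|^2|k|^{-1}dk$, where

$$H(k)=\big(g(x,k^\perp/|k|)\wedge M\big)\hat\tau(|k|).$$

Approximate $H$ by a real even function in $C_c^\infty(\mathbb R^2\setminus\{0\})$, and approximate the inverse transform of that function in $L_1\cap L_2$ by members of $\mathscr E$. Then $\mathscr Re$ approaches $u$ in $L_2$. Thus $i(x)\ge\int\tau^2\cdot\int(g\wedge M)\,d\theta$, and we let $M\to\infty$. It follows that $I(\mu)=(a_2/\pi)\ell_\mu(O)=\ell_\mu(S)/2$.

Return to general $d$. Choose a compact $A\subset O$ with $b\int_Ai\ge(1-\eta)I(\mu)$, and $c,\delta>0$ with $f\ge c$ a.e. on $A_{2\delta}$. Let $Q_j$ be those cubes of a grid of mesh $h$ that meet $A_\delta$. Let $\Pi_n$ be the law of the measure with density

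$$f_\alpha=f+\sum_j(\alpha_j-\bar\alpha)1_{Q_j}.$$

Here $\bar\alpha$ is the average of the $\alpha_j$. These are independent, with a fixed smooth density supported in $[-\eta c/2,\eta c/2]$ and having finite Fisher information $I_0$. For large $n$ the prior is concentrated on $\mathscr P_\eta(\mu)$.

Fix $e\in\mathscr E$, and let $x\in A$ and $h\log n\le t\le1/\log n$. Let $e_j$ be the average of $e((\cdot-x)/t)$ over $Q_j$, and put $\bar e=\sum e_j1_{Q_j}$. For large $n$ we have $\sum e_j=0$, so $\bar e$ is the derivative of $f_\alpha$ in the direction $(e_j)$. Integrate by parts in this direction and use Cauchy–Schwarz, as in the van Trees inequality [Gill and Levit (1995)]. The Bayes risk $r_n(x,t)$ for estimating $\phi_t*f_\alpha(x)$ under squared error then satisfies

$$r_n(x,t)\ge\frac{(\phi_t*\bar e(x))^2}{n(1-\eta)^{-1}\iint(\mathscr R\bar e)^2g^{-1}\,dy\,d\theta+I_0\sum e_j^2}.$$

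The function $\bar e$ is supported within distance $Ct$ of $x$, and it differs from $e((\cdot-x)/t)$ by at most $Ch/t$. We have $g\ge2c\delta$ on almost all lines meeting $A_\delta$. Also $\sum e_j^2\le C(t/h)^d=Cnt^{d+1}(h/t)$. Therefore, uniformly in $x$ and $t$,

$$nt^{d+1}r_n(x,t)\ge(1-\eta)\frac{(\int\phi e)^2-o(1)}{J_t(x,e)+o(1)}.$$

By continuity of translations, $J_t(\cdot,e)\to J_0(\cdot,e)$ in $L_1(A)$ as $t\to0$. Maximize over finitely many $e$, apply Fatou's lemma along any sequence of admissible $t$, and let the finite set increase to $\mathscr E$. This gives

$$\liminf_{n\to\infty}\,\inf_t\ nt^{d+1}\int_Ar_n(x,t)\,dx\ge(1-\eta)\int_Ai.$$

The admissible $t$ have $dt/t$-measure $(1+o(1))\log n/(d+1)$. Lemma 1(i) completes the proof. □

**3. Asymptotics of the naive estimator.** Fix $r>0$. Let $B(v,r)$ be the closed ball with center $v$ and radius $r$, and put $B=B(0,r)$ and $F(v)=\mu(B(v,r))$. Abel inversion leads to the *naive estimator*

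$$F_n(v)=\frac1n\sum_{i=1}^nN(\rho(v,L_i)),\qquad N(s)=\begin{cases}1,&s\le r,\\[2pt]-2c_d\displaystyle\int_0^{r/s}\frac{u^{d-1}\,du}{(1-u^2)^{3/2}},&s>r.\end{cases}$$

Its kernel has the same singularity as in Wicksell's problem:

$$N(s)\sim-c_d\sqrt{2r/(s-r)}\quad\text{as }s\downarrow r.\tag{6}$$

LEMMA 2. *We have $EF_n(v)=F(v)$ for almost all $v$, and $N=(1_B)^\sharp$.*

For $|x-v|>r$, let $p_A(v,x)$ be the proportion of the tangent lines from $x$ to $B(v,r)$ whose point of contact lies in $A$. Define

$$\sigma_A^2(v)=\frac{2c_dr^{d-1}}\pi\int_{|x-v|>r}\frac{p_A(v,x)\,d\mu(x)}{|x-v|^{d-2}\sqrt{|x-v|^2-r^2}},\qquad\sigma^2=\sigma^2_{\mathbb R^d}.$$

These functions are locally integrable. We say that $V_n(v)\to_{\mathscr D}Q_v$ *in measure* if the bounded Lipschitz distance between the law of $V_n(v)$ and $Q_v$ tends to zero in Lebesgue measure on bounded sets of $v$. Let $v_L$ be the point of $L$ nearest to $v$, and let $N^\varepsilon$ be $N$ set equal to zero on $(r,r+\varepsilon)$.

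LEMMA 3. *Let $\mu\in\mathscr P$, let $A$ be a Borel set with $|\partial A|=0$, and let $\varepsilon=n^{-\kappa}$ with $0<\kappa\le1$. Put*

$$V_n(v)=\sqrt{\frac n{\log n}}\,(\mathbb P_n-P)\big[1_A(v_L)N^\varepsilon(\rho(v,L))\big].$$

*Then $EV_n^2\to\kappa\sigma_A^2$ locally in $L_1$, and $V_n(v)\to_{\mathscr D}\mathscr N(0,\kappa\sigma_A^2(v))$ in measure.*

THEOREM 2. *For every $\mu\in\mathscr P$,*

$$\sqrt{\frac n{\log n}}\,\big(F_n(v)-F(v)\big)\to_{\mathscr D}\mathscr N(0,\sigma^2(v))\quad\textit{in measure}.$$

PROOF. For any line $L$ and bounded set $\Omega$, (6) gives

$$\int_\Omega|N-N^{1/n}|(\rho(v,L))\,dv\le Cn^{-1/2}.$$

So we may replace $N$ by $N^{1/n}$ and apply Lemma 3 with $A=\mathbb R^d$ and $\kappa=1$. □

**4. The isotonic estimator.** The criterion in (2) is weakly continuous on the compact set $\mathscr P$, and it is strictly convex by Lemma 1(i). Hence $\hat\mu_n$ exists, is unique and depends continuously on the data. Put

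$$\Delta=\hat\mu_n-\mu,\qquad\xi=U_n-U^\mu,\qquad w=U_n-U^{\hat\mu_n}-\int(U_n-U^{\hat\mu_n})\,d\hat\mu_n.$$

Differentiating the criterion toward a point mass shows that $w\ge0$ on $K$. This function takes the place of the gap between a process and its concave majorant. Integrating it with respect to $\mu$ gives

$$\|\Delta\|^2+\int w\,d\mu=-\int\xi\,d\Delta.\tag{7}$$

We compare the local averages of $\hat\mu_n$ with the unbiased estimators supplied by (4). The two standardized errors are

$$D(x,t)=\sqrt{nt^{d+1}}\;\phi_t*\Delta(x),\qquad Z(x,t)=\sqrt{nt^{d+1}}\,(\mathbb P_n-P)\tau_t(\rho(x,L)).$$

Let $d\lambda=b\,dx\,dt/t$, and write $\|\cdot\|_\lambda$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(\lambda)$. Then $\|D\|_\lambda^2=n\|\Delta\|^2$. We shall show that $D$ follows $Z$ on $S\times[h,1]$ and is negligible elsewhere.

LEMMA 4. *Let $q=2+2/d$. Uniformly in $\mu\in\mathscr P$ and $0<t\le1$,*

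$$\int_{3K}EZ^2\,dx\le C,\qquad\int_{3K}E|Z|^q\,dx\le C\max(1,h/t)^{(d-1)(q-2)/2}.\tag{8}$$

*For closed $A\subset K$ and $0<\varepsilon<1$,*

$$\Big|\,b\int_{A_{2\varepsilon}}EZ^2\,dx-\frac{a_d}\pi\ell_\mu(A)\Big|\le C|A_{3\varepsilon}\setminus A|^{1/(d+1)}+C_\varepsilon t.\tag{9}$$

THEOREM 3. *Let $S$ be any closed subset of $K$. Uniformly over all $\mu\in\mathscr P$ with $\mu(S)=1$,*

$$\frac n{\log n}E\|\hat\mu_n-\mu\|^2\le\frac{a_d}{\pi(d+1)}\ell_\mu(S)+o(1).$$

PROOF. Fix $\varepsilon\in(0,1)$, and let $n$ be so large that $h<\varepsilon$. The letter $R$ stands for nonnegative random variables with $ER^2\le C_\varepsilon$. No constant in this proof depends on $\mu$.

Put $\zeta=(\mathbb P_n-P)\gamma(\rho(\cdot,L))$. By (7) and Lemma 1(ii),

$$\|D\|_\lambda^2+n\int w\,d\mu=-n\int\zeta\,d\Delta+\int_{2K\times(0,1]}ZD\,d\lambda.$$

If $u\in C_c^\infty$ equals one on $K$, then $u\zeta$ is a centered average of bounded independent elements of $H^d$. So $E\|u\zeta\|_{H^d}^2\le C/n$, and by Lemma 1(i) the first term on the right is at most $R\|D\|_\lambda$. By (8) and Cauchy–Schwarz, the same bound holds for the part of the second term with $t>\varepsilon$.

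Next consider $t<h$. Since $\hat\mu_n$ and $\mu$ are probability measures,

$$\int|D(x,t)|\,dx\le2(t/h)^{(d+1)/2}.$$

With $z_t=(h/t)^{d/2}$, it follows that

$$\int_{t<h}|ZD|1_{\{|Z|\le z_t\}}\,d\lambda\le2b\int_0^h(t/h)^{1/2}\,\frac{dt}t=4b.$$

For the larger values of $Z$, (8) gives

$$E\int_{2K\times(0,h)}Z^21_{\{|Z|>z_t\}}\,d\lambda\le E\int_{2K\times(0,h)}z_t^{2-q}|Z|^q\,d\lambda\le C\int_0^h(t/h)^{(q-2)/2}\,\frac{dt}t\le C.$$

Thus all scales below $h$ together contribute at most $4b+R\|D\|_\lambda$.

Now consider $x\notin S_{2\varepsilon}$ and $h\le t\le\varepsilon$. Here $\phi_t*\Delta(x)$ involves only the restriction of $\hat\mu_n$ to $K\setminus S_\varepsilon$. Choose a nonnegative $u\in C_c^\infty$ that vanishes on $S$ and equals one on $K\setminus S_\varepsilon$. Then

$$\hat\mu_n(K\setminus S_\varepsilon)\le\int u\,d\Delta\le C_\varepsilon\|\Delta\|.$$

As $\|\phi_t\|_2=Ct^{-d/2}$, the $L_2(dx)$-norm of $D(\cdot,t)$ outside $S_{2\varepsilon}$ is at most $C_\varepsilon t^{1/2}\|D\|_\lambda$. By (8) and Minkowski's inequality, this region contributes at most

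$$C_\varepsilon\|D\|_\lambda\int_0^1\|Z(\cdot,t)\|_{L_2(2K)}\,t^{-1/2}\,dt\le R\|D\|_\lambda.$$

With $Y=Z1_{S_{2\varepsilon}\times[h,\varepsilon]}$, we have proved

$$\|D\|_\lambda^2+n\int w\,d\mu\le\langle D,Y\rangle+R\|D\|_\lambda+4b.\tag{10}$$

Since $w\ge0$ on $K$, this implies $\|D\|_\lambda\le\|Y\|_\lambda+R+2\sqrt b$. By (9),

$$\Big|E\|Y\|_\lambda^2-\frac{a_d\,\ell_\mu(S)}{\pi(d+1)}\log n\Big|\le C|S_{3\varepsilon}\setminus S|^{1/(d+1)}\log n+C_\varepsilon.\tag{11}$$

Let $n\to\infty$ and then $\varepsilon\downarrow0$. □

The term $\int w\,d\mu$ was discarded in the last step. Keeping it allows us to identify the estimator to first order.

THEOREM 4. *Let $\mu$ be regular with support $S$. Then* (3) *holds, and*

$$E\big\|D-Z1_{S\times[h,1]}\big\|_\lambda^2=o(\log n).\tag{12}$$

*Relation* (12) *holds uniformly when the true measure ranges over $\mathscr P_{1/2}(\mu)$.*

PROOF. Keep $\varepsilon$, $Y$ and $R$ as above. Fix a compact $A\subset O$, and $c,\delta>0$ such that $\mu$ dominates $c$ times Lebesgue measure on $A_\delta\subset K$. By (10), (11) and Theorem 3,

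$$c\,E\int_{A_\delta}w\,dx\le E\int w\,d\mu\le C\frac{\log n}n.\tag{13}$$

We also need a crude bound for $w$ on all of $\mathbb R^d$. Write

$$w(y)=\int\xi\,d(\delta_y-\mu)-\int U^\Delta\,d(\delta_y-\mu)+\int w\,d\mu,$$

where $\delta_y$ is the unit mass at $y$. We have $E|\xi(y)|\le C(1+|y|)n^{-1/2}$. The middle term is bounded in absolute value by $\|\Delta\|\,\|\delta_y-\mu\|\le\|\Delta\|\sqrt{2(1+|y|)}$. Hence

$$E|w(y)|\le C(1+|y|)\sqrt{\log n/n}.\tag{14}$$

By Lemma 1(iii),

$$Z-D=\sqrt n\,t^{-(d+1)/2}\,\psi_t*w.$$

Split the convolution at distance $\delta$. Use (13) for the near part. For the far part use (14) and $\int_{|z|>\delta}|\psi_t(z)|(1+|z|)\,dz\le Ct^{d+1}$. The result is

$$E\int_A|Z-D|\,dx\le C\Big\{(h/t)^{(d+1)/2}\log n+t^{(d+1)/2}\sqrt{\log n}\Big\}.$$

With $\Lambda=A\times[h\log n,1/\log n]$, it follows that

$$E\int_\Lambda|Z-D|\,d\lambda\le C(\log n)^{(1-d)/2}\to0.\tag{15}$$

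To pass from $L_1$ to $L_2$, put $Y_1=Z1_\Lambda1_{\{|Z|\le\log n\}}$ and $Y_2=Y-Y_1$. For large $n$ we have $Y=Z$ on $\Lambda$, so (10) gives

$$\begin{aligned}\|D-Y\|_\lambda^2&=\|D\|_\lambda^2-\langle D,Y\rangle+\langle Y-D,Y_1\rangle+\langle Y-D,Y_2\rangle\\&\le R\|D\|_\lambda+4b+\log n\int_\Lambda|Z-D|\,d\lambda+\tfrac12\|D-Y\|_\lambda^2+\tfrac12\|Y_2\|_\lambda^2.\end{aligned}$$

The function $Y_2$ collects three parts of $Y$: points outside $A$, scales outside $[h\log n,1/\log n]$, and values exceeding $\log n$. By (8) and Hölder's inequality, with $1-2/q=1/(d+1)$,

$$E\|Y_2\|_\lambda^2\le C|S_{2\varepsilon}\setminus A|^{1/(d+1)}\log n+C\log\log n+C(\log n)^{3-q},$$

where $C$ does not depend on $A$ or $\varepsilon$. Together with (15), this yields

$$\limsup_{n\to\infty}\frac{E\|D-Y\|_\lambda^2}{\log n}\le C|S_{2\varepsilon}\setminus A|^{1/(d+1)}.$$

By (8), the same bound holds with $Z1_{S\times[h,1]}$ in place of $D$. Regularity makes the bound arbitrarily small as $\varepsilon\downarrow0$ and $A\uparrow O$. This proves (12), and (3) follows with the help of (11).

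All members of $\mathscr P_{1/2}(\mu)$ have the same $S$ and $O$, and they satisfy the lower bound on $A_\delta$ with $c/2$. This gives the uniformity. □

We now turn to $\hat F_n(v)=\hat\mu_n(B(v,r))$.

THEOREM 5. *Let $\mu$ be regular with support $S$. Then*

$$\sqrt{\frac n{\log n}}\,\big(\hat F_n(v)-F(v)\big)\to_{\mathscr D}\mathscr N\Big(0,\frac{\sigma_S^2(v)}{d+1}\Big)\quad\textit{in measure},$$

*and*

$$\frac n{\log n}\int E(\hat F_n-F)^2\,dv\to\frac1{d+1}\int\sigma_S^2\,dv.$$

*Here $\sigma_S^2(v)\le\sigma^2(v)$, with equality if the boundary of $B(v,r)$ lies in $S$.*

PROOF. Choose a real radial $\omega$ with $\hat\omega\in C_c^\infty(\mathbb R^d\setminus\{0\})$ and $\int_0^\infty\hat\omega(t)\hat\phi(t)\,dt/t=1$. With $\omega_t=t^{-d}\omega(\cdot/t)$, define

$$\mathscr AH=\int_0^\infty1_B*\omega_t*H(\cdot,t)\,\frac{dt}t.$$

By the standard bounds for Bessel functions, $\hat1_B(s)$ and its derivative are $O(s^{-(d+1)/2})$. Also $\int_0^\infty\hat\omega(ts)^2t^{-d-2}dt=Cs^{d+1}$. Plancherel's identity and Cauchy–Schwarz therefore show that $\mathscr A$ is bounded from $L_2(t^d\,dx\,dt)$ to $L_2(\mathbb R^d)$. It maps $\phi_t*\Delta$ to $1_B*\Delta=\hat F_n-F$. Hence (12) gives

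$$E\big\|\hat F_n-F-(\mathbb P_n-P)M_L\big\|_2^2=o(\log n/n),$$

where $M_L=\mathscr A\big[1_S(x)1_{[h,1]}(t)\tau_t(\rho(x,L))\big]$. Regularity implies $|\partial S|=0$, so the following lemma applies.

LEMMA 5. *If $|\partial S|=0$, then*

$$E\int\big(M_L(v)-1_S(v_L)N^h(\rho(v,L))\big)^2dv=o(\log n).$$

We conclude that

$$E\int\Big(\hat F_n(v)-F(v)-(\mathbb P_n-P)\big[1_S(v_L)N^h(\rho(v,L))\big]\Big)^2dv=o\Big(\frac{\log n}n\Big).\tag{16}$$

The functions $\hat F_n$, $F$ and $\sigma_S^2$ vanish outside $(1+r)K$. Both assertions now follow from Lemma 3 with $A=S$ and $\kappa=1/(d+1)$. □

Relation (16) explains the variance ratio. A sample of size $n$ cuts off the singularity (6) at distance $1/n$. Nonnegativity cuts it off at distance $n^{-1/(d+1)}$, and the variance is proportional to the logarithm of the reciprocal of this distance.

COROLLARY 1. *For $d=2$,*

$$\inf_{T_n}\sup_{\mu\in\mathscr P}E_\mu\|T_n-\mu\|^2\sim\sup_{\mu\in\mathscr P}E_\mu\|\hat\mu_n-\mu\|^2\sim\frac{\log n}{3n}.$$

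PROOF. Since $a_2=\pi/2$ and $\ell_\mu(K)\le2$, Theorem 3 with $S=K$ gives the upper bound. For the lower bound, mix the uniform distributions on $\delta K$ and $K$ with weights $1-\delta$ and $\delta$. This measure is regular, has support $K$, and satisfies $\ell_\mu(K)\ge2(1-\delta)\sqrt{1-\delta^2}$. Apply Theorem 1 and let $\delta,\eta\downarrow0$. □

COROLLARY 2. *Let $d=2$, and let $\mu$ be regular and have a density. Consider the minimax risk over $\mathscr P_\eta(\mu)$ and the maximal risk of the isotonic estimator over this set, both multiplied by $n/\log n$. As $\eta\downarrow0$, their upper and lower limits in $n$ all tend to*

(i) *$\ell_\mu(S)/6$ for the loss $\|T_n-\nu\|^2$;*

(ii) *$r\ell_\mu(S)/3$ for the loss $\int(T_n(v)-\nu(B(v,r)))^2\,dv$.*

PROOF. Part (i) follows from Theorems 1 and 3.

For (ii), note that $\int\sigma_S^2\,dv=r\ell_\mu(S)$ by (18) below. Relation (16) holds uniformly on $\mathscr P_\eta(\mu)$, because (12) does and the expectation in Lemma 5 grows by at most a factor $1+\eta$. The variance of a function of $L$ under $\nu\in\mathscr P_\eta(\mu)$ lies between $1-\eta$ and $1+\eta$ times its variance under $\mu$. So, uniformly in $\nu$ and up to $o(1)$, the normalized risk of $\hat F_n$ lies between $(1-\eta)r\ell_\mu(S)/3$ and $(1+\eta)r\ell_\mu(S)/3$.

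Let $\bar\nu$ be the posterior mean under $\Pi_n$, and let $\mathbb E$ denote expectation over the prior and the data. By Theorems 1 and 3,

$$\mathbb E\|\hat\mu_n-\bar\nu\|^2=\mathbb E\|\hat\mu_n-\nu\|^2-\mathbb E\|\bar\nu-\nu\|^2\le(C\eta+o(1))\frac{\log n}n.$$

The Bayes estimator for the loss in (ii) is $1_B*\bar\nu$, and $\|\hat F_n-1_B*\bar\nu\|_2\le C\|\hat\mu_n-\bar\nu\|$. By the triangle inequality, the normalized Bayes risk is at least $r\ell_\mu(S)/3-C\sqrt\eta-o(1)$. □

**5. Examples.** Let $\mu$ be uniform on a disc of radius $s$ contained in the unit disc. Then $\ell_\mu(S)=16s/(3\pi)$, and

$$E\|\hat\mu_n-\mu\|^2\sim\frac{8s}{9\pi}\,\frac{\log n}n.$$

By Corollary 2, knowing the support in advance would not lower the local minimax constant.

In any dimension $d\ge2$, a measure whose support is Lebesgue null is regular and has $\ell_\mu(S)=0$. For point sources or sources on smooth curves, the risk is therefore $o(\log n/n)$.

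Finally, let $\mu$ be regular and consider balls whose boundary misses $S$. For these centers the limit in Theorem 5 is degenerate. The naive variance $\sigma^2(v)$ is positive as soon as $\mu$ has mass outside the ball.

## APPENDIX

PROOF OF LEMMA 1. Put $\Phi=\phi*\phi$ and $\Xi=(2\pi)^{-d}\int|k|\hat\phi^2\,dk$. We use $\int_0^\infty(1-\cos(a/t))\,dt=\pi|a|/2$. The first coordinate of $\Theta$ has absolute mean $2c_d/a_d$, and Plancherel's identity gives $\int\tau^2=c_d\Xi$. By Fourier inversion,

$$\int_0^\infty\{\Phi(0)-\Phi(z/t)\}\,dt=\frac{\pi c_d\Xi}{a_d}|z|=\frac{|z|}b.$$

The integrand is nonnegative. Put $z=x-y$ and integrate with respect to $\nu\otimes\nu$ to get the identity in (i). It can be rewritten as

$$\|\nu\|^2=\beta(2\pi)^{-d}\int|\hat\nu(k)|^2|k|^{-d-1}dk,\qquad\beta=b\int_0^\infty s^d\hat\phi(s)^2ds.$$

Cauchy–Schwarz then gives the inequality in (i).

The function $\Phi^\sharp$ is smooth, radial and positive definite. By scaling,

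$$b\int_0^\infty\{\Phi^\sharp(0)-\Phi^\sharp(y/t)\}\,dt=a|y|\tag{17}$$

for some constant $a$. Taking $|y|=\rho(x,L)$ and using (4) shows that $a=a_d$. Now (ii) holds with

$$\gamma(y)=b\Phi^\sharp(0)+b\int_1^\infty\{\Phi^\sharp(0)-\Phi^\sharp(y/t)\}\,dt.$$

This function is smooth because $\Phi^\sharp$ has bounded derivatives and zero gradient at the origin.

For (iii), set $\hat\psi=-|k|^{d+1}\hat\phi/\beta$. The multiplier $|k|^{d+1}$ has a convolution kernel that is homogeneous of degree $-2d-1$ and smooth away from the origin. Since $\phi$ has compact support, this gives the decay of $\psi$. By Fubini's theorem and $\int\psi=0$,

$$\psi*|\cdot|=-b\int_0^\infty\psi*\phi_s*\phi_s\,s^d\,ds.$$

The right-hand side has Fourier transform $-\beta|k|^{-d-1}\hat\psi=\hat\phi$. The same calculation, starting from (17) and using (4), gives $\psi*a_d\rho(\cdot,L)=\tau(\rho(\cdot,L))$. Scaling gives the result for general $t$. □

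PROOF OF LEMMA 2. By scaling we may take $r=1$. For $0<\operatorname{Re}z<d-1$, Fubini's theorem and the analytically continued beta integral give

$$\begin{aligned}\int_0^\infty N(s)s^{z-1}ds&=\frac1z\Big\{1-2c_d\int_0^1\frac{(u^{-z}-1)u^{d-1}}{(1-u^2)^{3/2}}\,du\Big\}\\&=\frac{2\sqrt\pi\,c_d\,\Gamma(\frac{d-z}2)}{z\,\Gamma(\frac{d-1-z}2)}=\frac1{z\,E\Sigma^{-z}}.\end{aligned}$$

Thus $s\mapsto EN(s\Sigma)$ has Mellin transform $1/z$, and so it equals $1_{(0,1)}$ almost everywhere. This proves the first claim.

The function $N$ is integrable on $\mathbb R^{d-1}$. For radial Schwartz functions $u$, the identity just proved gives

$$\int_Bu=(2\pi)^{1-d}\int_{\mathbb R^{d-1}}\hat u\hat N\,dk'=(2\pi)^{-d}\int_{\mathbb R^d}\frac{\hat u\hat N}{c_d|k|}\,dk.$$

Hence $\hat N(s)=c_ds\hat1_B(s)$. □

PROOF OF LEMMA 3. Define $p_A(v,x,s)$ like $p_A(v,x)$, with radius $s$. By (1), on the event $\{v_L\in A\}$ the distance $\rho(v,L)$ has the subdensity

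$$m_A(v,s)=\int H_s(x-v)\,p_A(v,x,s)\,d\mu(x),\qquad H_s(z)=\frac{s^{d-2}1_{\{|z|>s\}}}{\pi c_d|z|^{d-2}\sqrt{|z|^2-s^2}},$$

for $s>0$. We have $\sigma_A^2=2rc_d^2\,m_A(\cdot,r)$.

Fix a bounded set $\Omega$. The kernels $H_s=s^{-1}H_1(\cdot/s)$ depend continuously on $s$, locally in $L_1$. For fixed $x$, the measure $A'\mapsto\int_{|v-x|>r}p_{A'}(v,x)\,dv$ is invariant under rotations about $x$ and has an absolutely continuous radial part. It therefore vanishes on $\partial A$, so $p_A(v,x,s)\to p_A(v,x)$ as $s\to r$, for almost all $v$. Consequently $s\mapsto m_A(\cdot,s)\in L_1(\Omega)$ is bounded on $[r,2r]$ and continuous at $r$.

In passing, if $d=2$ and $A$ is bounded, integrating over $v$ for a fixed line gives $\int m_A(v,s)\,dv=2\ell_\mu(A)$ for almost all $s$. By the continuity just proved,

$$\int\sigma_A^2\,dv=r\ell_\mu(A)\qquad(d=2).\tag{18}$$

For every $d$, (6) now shows that in $L_1(\Omega)$,

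$$\frac{E[1_A(v_L)N^\varepsilon(\rho)^2]}{\log n}=\frac1{\log n}\Big\{O(1)+\int_{r+\varepsilon}^{2r}N(s)^2m_A(v,s)\,ds\Big\}\to\kappa\sigma_A^2(v),$$

where $\rho=\rho(v,L)$. For each $\delta>0$,

$$(E|N^\varepsilon(\rho)|)^2\le C_\delta+2P(r<\rho<r+\delta)\,EN^\varepsilon(\rho)^2.$$

Divide by $\log n$, let $n\to\infty$ and then $\delta\downarrow0$. This shows that the squared mean is $o(\log n)$ in $L_1(\Omega)$, and proves the first assertion.

The summands are bounded by $C\varepsilon^{-1/2}=o(\sqrt{n\log n})$. Every subsequence has a further subsequence along which the variances converge for almost all $v$, and Lindeberg's theorem applies at these $v$. □

PROOF OF LEMMA 4. Put $G(x)=\int|x-y|^{1-d}d\mu(y)$. Since $(d-1)q/2<d$, Jensen's inequality gives $\int_{4K}G^{q/2}\le C$. In polar coordinates about $X$, we see that $\ell_\mu(A)$ is a constant multiple of $\int_AG$. Hence

$$\ell_\mu(A)\le C|A|^{1/(d+1)},\qquad A\subset4K.\tag{19}$$

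By (1) and the decay of $\tau$, we have $E|\tau(s\Sigma)|^j\le Cs^{1-d}$ for $j\in\{2,q\}$. So

$$E|\tau_t(\rho(x,L))|^j\le Ct^{d-1-dj}G(x),$$

and in particular $EZ^2\le CG$. The inequality of Rosenthal (1970) states that, for independent centered variables,

$$E\Big|\sum V_i\Big|^q\le C\Big\{\Big(\sum EV_i^2\Big)^{q/2}+\sum E|V_i|^q\Big\}.$$

It gives

$$E|Z|^q\le C\big\{G^{q/2}+(nt^{d-1})^{1-q/2}G\big\}.$$

As $nt^{d-1}\ge(t/h)^{d-1}$, we obtain (8).

For (9), use $t^{d+1}\int(\phi_t*\mu)^2\le Ct$ to write

$$\int_{A_{2\varepsilon}}EZ^2\,dx=E\int_{\Theta^\perp}\tau(y)^2\,\operatorname{length}\big((L+ty)\cap A_{2\varepsilon}\big)\,dy+O(t).$$

If $t|y|\le\varepsilon$, this length lies between those of $L\cap A$ and $L\cap A_{3\varepsilon}$. The integral of $\tau^2$ over the remaining $y$ is at most $C_\varepsilon t$. Now apply (19) and the definition of $b$. □

PROOF OF LEMMA 5. We show that the integral over $v$ is at most $C\log n$ for every line, and is $o(\log n)$ if $L\cap\partial S$ has length zero. The latter condition holds almost surely by (19), so dominated convergence then gives the result.

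Use orthogonal coordinates $x=(s,y)$ in which $L=\{y=0\}$, and put $a(s)=1_S(s,0)$. First replace $1_S(x)$ by $a(s)$ in the definition of $M_L$. Since $\mathscr A$ is bounded, the squared $L_2$-norm of the change is at most

$$C\int_h^1\!\!\int\tau(y)^2\int\big(1_S(s,ty)-a(s)\big)^2ds\,dy\,\frac{dt}t.$$

The innermost integral is at most $4$ and tends to zero with $t$. This error is therefore of the required size.

Next define a Schwartz function $\chi$ on $\mathbb R^{d-1}$ by $\hat\chi(k')=\int_{|k'|}^\infty\hat\omega(t)\hat\phi(t)\,dt/t$. It has integral one. Put $\chi_h=h^{1-d}\chi(\cdot/h)$ and $N_h=N*(\chi_h-\chi)$. Then

$$N_h-N^h=(N-N^h)*\chi_h+(N^h*\chi_h-N^h)-N*\chi.$$

By (6), $|N-N^h|$ has total integral $O(h^{1/2})$, and integral $O(h^{d-3/2})$ over any ball of radius $h$. The supremum norm and the total variation of $N^h$ are $O(h^{-1/2})$. Hence each of the first two terms has $L_1$-norm $O(h^{1/2})$ and supremum norm $O(h^{-1/2})$. The third is a fixed element of $L_2$. Thus

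$$\|N_h-N^h\|_2\le C,\qquad\|N_h\|_2^2\le C\log n.$$

It remains to estimate $T_ha$, where for $u\in L_2(\mathbb R)$ we set

$$T_hu=\mathscr A\big[u(s)1_{[h,1]}(t)\tau_t(y)\big]-u(s)N_h(y).$$

We have $\|T_hu\|_2^2\le C\|u\|_2^2\log n$. By density, it suffices to show that $\|T_hu\|_2$ stays bounded when $\hat u$ is supported in a bounded interval $[-M,M]$. By Lemma 2, the Fourier transform of $T_hu$ at $k=(k_1,k')$ is

$$\hat u(k_1)\,c_d|k'|\int_h^1\Big\{\hat1_B(|k|)\hat\omega(t|k|)-\hat1_B(|k'|)\hat\omega(t|k'|)\Big\}\hat\phi(t|k'|)\,\frac{dt}t.$$

For $|k'|\le M+1$ this is bounded by $C_M|\hat u(k_1)|$. For larger $|k'|$, use $0\le|k|-|k'|\le M^2/|k'|$, the bounds on $\hat1_B$ and its derivative, and the compact support of $\hat\omega$. They give the bound $C_M|\hat u(k_1)|\,|k'|^{-(d+1)/2}$. These bounds do not depend on $h$ and are square integrable on $\mathbb R\times\mathbb R^{d-1}$. □
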